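\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,natbib}
\usepackage[margin=0.9in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lm}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{asp}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\eps}{\varepsilon}

\title[A Pareto law for optimal investment with exploration]{Continuous-time optimal investment with exploration: a universal Pareto law for wealth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We determine how entropy-regularized exploration changes the tail of optimal wealth in the continuous-time expected utility problem. The market is of Black--Scholes type, the exploration weight is constant, and relative risk aversion is bounded and at least one. For logarithmic utility, optimal wealth is known to be lognormal. We prove that if the utility is bounded above and the portfolio constraint is any unbounded polyhedron, possibly the whole space, then
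\[
\PP(X_t>x)=x^{-T/t+o(1)}\qquad\text{as }x\to\infty,\quad 0<t<T.
\]
The exponent does not depend on the utility, the market, the constraint or the exploration weight. If relative risk aversion tends to $\gamma>1$ at large wealth, the exponent jumps at maturity from $1$ to a number $\alpha(\gamma)\in[(\gamma+7)/8,(\gamma+1)/2)$, which we identify as a principal eigenvalue. Thus any amount of exploration gives terminal wealth an infinite variance when $1<\gamma\le3$. For every $\gamma>1$, discounted optimal wealth is a strict local martingale under the risk-neutral measure. Bounded constraints remove all of these effects.
\end{abstract}
\maketitle

\section{Introduction}

Reinforcement learning (RL) is now a common approach to dynamic portfolio choice when the market parameters are hard to estimate. An RL agent samples her actions at random in order to learn. In continuous time, the standard model for this is the exploratory formulation of \cite{WZZ}, in which the agent chooses a distribution of actions and is rewarded for its entropy with a weight $m>0$. It was applied to mean-variance investment by \cite{WZ}, and it underlies the actor-critic algorithms of \cite{JZ}. Before adopting such a policy, an investor needs to know what risk the exploration adds.

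For expected utility (EU) maximization, \cite{JSW} solve the exploratory problem with logarithmic utility. \cite{CNN} add portfolio constraints and also treat quadratic utility. In their numerical study they observe that exploration spreads out the optimal wealth and thickens its tail, and that the effect fades as $m$ decreases. Their logarithmic policy does not depend on wealth. The simulated wealth is therefore still lognormal, and exploration only changes its two parameters.

Much less is known for other utilities. With power utility and no constraint, the value is infinite if the relative risk aversion $\gamma$ is below one and finite if $\gamma>1$, but there is no closed form \citep{CG,DDJZ}. \cite{CG} leave the corresponding HJB equation unsolved. The general theory of \cite{TZZ} requires a bounded diffusion coefficient and does not apply. Recent papers restore homogeneity by changing the objective, either through an exploration weight that scales with wealth \citep{CG,LYYZ} or through a recursive weight \citep{DDJZ,NN}. Their optimal portfolio policies are again independent of wealth. To our knowledge, the tail of optimal wealth under the original objective has not been determined for any power utility with $\gamma>1$.

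In this paper we determine it for general utility, and find that the logarithmic case is exceptional. Take for instance power utility with $\gamma>1$ and any $m>0$, with no constraint or with a short-selling ban. Theorems \ref{thm:pareto} and \ref{thm:terminal} show that the optimal wealth satisfies
\begin{equation}\label{eq:main}
\lim_{x\to\infty}\frac{-\ln\PP(X_t>x)}{\ln x}=
\begin{cases}T/t,&0<t<T,\\ \alpha(\gamma),&t=T,\end{cases}
\qquad \frac{\gamma+7}{8}\le\alpha(\gamma)<\frac{\gamma+1}{2}.
\end{equation}
The classical Merton wealth has moments of all orders. The exploratory wealth has infinite variance for $T/2<t<T$, however small $m$ is. The jump in \eqref{eq:main} at maturity implies that the agent throws away part of her initial capital (Corollary \ref{cor:budget}).

The mechanism can be described informally. A variance rate $V$ lowers log-wealth at speed $V/2$ and earns entropy proportional to $\ln V$. A very rich agent with bounded utility has little use for her log-wealth $z$, so she spends it on entropy evenly over the remaining time, choosing $V\approx2z/(T-t)$. Log-wealth then resembles a time-changed branching diffusion of \cite{Fel}, whose marginals have exponential tails.

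Several of our tools have precedents. Riccati equations are the usual way to locate moment explosions in square-root models \citep{AP}. Risk aversion comparisons pass from the utility to the value function in the classical problem \citep{Xia}. HJB equations containing the logarithm of a second derivative, and scaling arguments for the associated control problems, appear in work on maximal-entropy martingales \citep{GHPR,BB}. The main work here is to find the asymptotics of an optimal policy that has no closed form, both at large wealth and in a self-similar layer near maturity.

Section \ref{se:form} sets up the model, and Section \ref{se:policy} constructs the optimal policy. Sections \ref{se:before} and \ref{se:at} contain the main results, before and at maturity. Section \ref{se:concl} concludes. The longer proofs are collected in the Appendix.

\medskip
\noindent\textbf{Notation.} Subscripts $\tau,z,x,p,a$ denote partial derivatives, and $\tau=T-t$ is the time to maturity. The positive constants $c,C$ may change from line to line. We write $\mathrm{KL}$ for relative entropy. A positive random variable $Y$ has \emph{tail index} $\alpha\in(0,\infty]$ if $-\ln\PP(Y>x)/\ln x\to\alpha$ as $x\to\infty$. In that case $\E[Y^q]$ is finite for $0<q<\alpha$ and infinite for $q>\alpha$.

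\section{Formulation}\label{se:form}

The market has an interest rate $r$ and $d$ stocks, with constant excess returns $b\in\R^d$ and a constant invertible volatility matrix $\sigma$. Put $\Sigma=\sigma\sigma^\top$ and $\rho=|\sigma^{-1}b|$. The vector $\pi$ of fractions of wealth held in the stocks must lie in a closed convex set $\cC\subseteq\R^d$ with nonempty interior.

\subsection{Optimal investment with exploration}
A policy $\lambda=(\lambda_t)$ is a progressively measurable process of probability densities on $\cC$. For a density $\lambda$, let
\[
\beta^\lambda=r+\int_\cC b\cdot\pi\,\lambda(\pi)\,d\pi,\qquad
V^\lambda=\int_\cC|\sigma^\top\pi|^2\lambda(\pi)\,d\pi,\qquad
\cK(\lambda)=-\int_\cC\lambda\ln\lambda\,d\pi .
\]
Note that $|\beta^\lambda-r|\le\rho\sqrt{V^\lambda}$ and $\cK(\lambda)\le C(1+V^\lambda)$. As in \cite{CNN}, the exploratory wealth follows
\begin{equation}\label{eq:X}
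dX_t=X_t\big(\beta^{\lambda_t}dt+\sqrt{V^{\lambda_t}}\,dW_t\big),\qquad X_0=x_0>0,
\end{equation}
where $W$ is a one-dimensional Brownian motion. We write $Z=\ln X$, and call $\lambda$ admissible if $\E\int_0^TV^{\lambda_t}dt<\infty$. In that case $\E\sup_t|Z_t|<\infty$. For a fixed $m>0$, the agent maximizes
\[
J(\lambda)=\E\Big[U(X_T)+m\int_0^T\cK(\lambda_t)\,dt\Big]
\]
over admissible policies. Let $v(t,x)$ be the optimal value when she starts at time $t$ with wealth $x$. The following assumption holds throughout.

\begin{asp}\label{asp:U}
$U\in C^2(0,\infty)$, $U'>0$, and the relative risk aversion $R_U(x)=-xU''(x)/U'(x)$ satisfies $1\le R_U\le\Gamma$ for some constant $\Gamma$.
\end{asp}

For $u(z)=U(e^z)$, this says $0\le-u''\le(\Gamma-1)u'$. In particular $u$ is concave, so $J(\lambda)\in[-\infty,\infty)$ is well defined. Among power utilities, the assumption excludes exactly those with an infinite unconstrained value. Our results on heavy tails also use the following condition.

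\begin{asp}\label{asp:C}
There are $k>0$ and $c>0$ such that $\mathrm{Leb}\{\pi\in\cC:|\sigma^\top\pi|\le s\}\sim c\,s^k$ as $s\to\infty$.
\end{asp}

It holds with $k=d$ if there is no constraint, if only short-selling is banned, or if only borrowing is banned. More generally, it holds for every unbounded polyhedron, with $k$ the dimension of the recession cone. To see this, slice $\sigma^\top\cC$ parallel to the span of its recession cone. The slices are indexed by a bounded set, and each slice converges to the cone after division by $s$. Dominated convergence then gives the claim.

For $0<q<1$ we have $q\beta^\lambda-\frac12q(1-q)V^\lambda\le C_q$, so $e^{-C_qt}X_t^q$ is a supermartingale. After enlarging $C_q$, this gives
\begin{equation}\label{eq:basic}
\E[X_t^q]\le C_qx_0^q,\qquad \PP\Big(\sup_{t\le T}X_t\ge Nx_0\Big)\le C_qN^{-q}.
\end{equation}
The same constants work for every admissible policy and every starting time.

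\subsection{HJB equation and optimal distribution control}
For $p\in\R$ and $a>0$, define the smooth convex function
\[
H(p,a)=rp+m\ln\int_\cC\exp\Big\{\frac1m\Big(p\,b\cdot\pi-\frac a2|\sigma^\top\pi|^2\Big)\Big\}d\pi .
\]
Let $\lambda_{p,a}$ be the density proportional to the integrand, and write $\beta(p,a)$ and $V(p,a)$ for its drift and variance rate. Then $H_p=\beta$ and $H_a=-V/2<0$. Every density $\lambda$ with a finite second moment satisfies the Gibbs identity
\begin{equation}\label{eq:gibbs}
p\beta^\lambda-\tfrac12aV^\lambda+m\cK(\lambda)=H(p,a)-m\,\mathrm{KL}(\lambda\,|\,\lambda_{p,a}).
\end{equation}
The HJB equation for $w(\tau,z)=v(T-\tau,e^z)$ is therefore $w_\tau=H(w_z,w_z-w_{zz})$. We work with
\[
p=w_z=xv_x,\qquad a=p-p_z=-x^2v_{xx}.
\]
Differentiating in $z$ gives
\begin{equation}\label{eq:p}
p_\tau=\partial_zH(p,a)=\cL p,\qquad p(0,\cdot)=u',\qquad\text{where }\ \cL=\tfrac12V(\partial_{zz}-\partial_z)+\beta\partial_z .
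\end{equation}
Here $V$ and $\beta$ are evaluated at $(p,a)(\tau,z)$, and we also write them as $V(\tau,z)$ and $\beta(\tau,z)$. The relevant values of $(p,a)$ lie in the cone
\[
\cD=\{(p,a):0<p\le a\le\Gamma p\}.
\]

\begin{lm}\label{lm:gibbs}
On $\cD$ we have $V\le C(1+1/p)$. Under Assumption \ref{asp:C} there is a constant $c_0\in\R$ such that, as $p\to0$ in $\cD$,
\[
aV(p,a)\to km,\qquad H(p,a)+\tfrac12km\ln a\to c_0 .
\]
\end{lm}

\section{Optimal policy for general utility}\label{se:policy}

We call $p$ a \emph{regular solution} if it is continuous on $[0,T]\times\R$, is smooth for $\tau>0$, solves \eqref{eq:p}, and satisfies $(p,a)\in\cD$ for $\tau>0$. In particular, $p$ is positive and nonincreasing in $z$. The next theorem supplies the process whose tails we study.

\begin{thm}\label{thm:solve}
There is a unique regular solution $p$. The value function is smooth for $t<T$, and $xv_x(t,x)=p(T-t,\ln x)$. The unique optimal policy is the Gaussian feedback policy, truncated to $\cC$,
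\[
\lambda^*(\pi|t,x)=\mathcal N\Big(\pi\,\Big|\,\frac pa\Sigma^{-1}b,\ \frac ma\Sigma^{-1}\Big)\Big|_{\cC},\qquad (p,a)=(p,a)(T-t,\ln x).
\]
Under $\lambda^*$, equation \eqref{eq:X} has a unique strong solution on $[0,T]$. Moreover,
\begin{equation}\label{eq:two}
c\,u'(z)\le p(\tau,z)\le C\,(u'(z)+\tau),
\end{equation}
with constants that depend on $U$ only through $\Gamma$.
\end{thm}

From now on $X$ denotes the optimal wealth, so that $Z=\ln X$ has generator $\cL$. If $\cC$ is bounded, then so are $V$ and $\beta$. The exponential martingale inequality then gives $\PP(X_t>x)\le e^{-c(\ln x)^2}$ for large $x$. Heavy tails can thus occur only for unbounded constraints.

\section{Exploration effect before maturity}\label{se:before}

In this section we impose Assumption \ref{asp:C} and suppose that the limit
\[
\theta=\frac2{km}\lim_{x\to\infty}xU'(x)\ln x\ \in[0,\infty]
\]
exists. \emph{If $U$ is bounded above, then $\theta=0$}, because $zu'(z)\le2(u(z)-u(z/2))$ for $z>0$. Logarithmic utility has $\theta=\infty$. The intermediate values come from utilities that grow like a multiple of $\ln\ln x$.

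\subsection{Exploration at large wealth}

\begin{prop}\label{prop:large}
As $z\to\infty$, $zp(\tau,z)\to\tau+\theta$ uniformly in $\tau\in[0,T]$. For every $\tau_0>0$,
\[
\frac{V(\tau,z)}{z}\to\frac{2}{\tau+\theta}\qquad\text{uniformly in }\tau\in[\tau_0,T].
\]
\end{prop}

For example, with one stock, no constraint and $U$ bounded above, the variance of the optimal Gaussian policy is asymptotic to $2\ln x/(\sigma^2(T-t))$. This is unbounded in $x$ and does not involve $m$. For logarithmic utility the variance is $m/\sigma^2$.

\subsection{The Pareto law}

\begin{thm}\label{thm:pareto}
For every $0<t<T$, the optimal wealth $X_t$ has tail index $(T+\theta)/t$. In particular, if $U$ is bounded above, then for every $m>0$,
\[
\PP(X_t>x)=x^{-T/t+o(1)}\qquad\text{as }x\to\infty .
\]
\end{thm}

\begin{cor}\label{cor:max}
Let $U$ be bounded above. Then $X_t$ has infinite variance for $T/2<t<T$, and $\sup_{t\le T}X_t$ has tail index $1$.
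\end{cor}
\begin{proof}
The first claim holds because $1<T/t<2$. For the second, the upper bound on the tail follows from \eqref{eq:basic} as $q\uparrow1$, and the lower bound follows from Theorem \ref{thm:pareto} as $t\uparrow T$.
\end{proof}

For bounded-above utilities and polyhedral constraints, the tail is therefore of Pareto type if and only if the constraint is unbounded. The term $o(1)$ depends on $m$, but the exponent does not, so lowering $m$ cannot restore any moment of order above $T/t$. This matters for learning algorithms. The polynomial growth conditions placed on parametrized value functions in \cite{JZ} and \cite{CNN} do not imply integrability along the optimal wealth.

\section{Exploration effect at maturity}\label{se:at}

In this section we impose Assumption \ref{asp:C} and suppose that $R_U(x)\to\gamma>1$ as $x\to\infty$. Then $U$ is bounded above. Put $\kappa=\gamma-1$.

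\subsection{The self-similar profile}
Consider the \emph{reference problem} with $d=1$, $\cC=\R$, $r=b=0$, $\sigma=1$, $m=2$ and $u'(z)=e^{-\kappa z}$. For it, \eqref{eq:p} reads $p_\tau=-\partial_z\ln(p-p_z)$.

\begin{lm}\label{lm:profile}
The regular solution of the reference problem has the form $\tau\,\Pi(z+\kappa^{-1}\ln\tau)$. Here $\Pi(\zeta)\sim e^{-\kappa\zeta}$ as $\zeta\to-\infty$, and $\Pi(+\infty)=0$. The functions $B=\Pi-\Pi'$ and $G=-B'/B$ are positive, satisfy $\Pi\le B\le\gamma\Pi$, and solve
\begin{equation}\label{eq:ode}
B'=-GB,\qquad G'=G-B+GB/\kappa,\qquad B(+\infty)=G(+\infty)=0 .
\end{equation}
They form the only positive solution of \eqref{eq:ode} up to translation, and $G^2/B<\min\{2,\kappa/4\}$.
\end{lm}

Define the operator
\[
\cA f=\frac{f''-f'}{B}-\frac{f'}{\kappa}.
\]
Let $\Lambda_M$ be the principal Dirichlet eigenvalue of $-\cA$ on $(-M,M)$. It decreases in $M$, and we set
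\[
\alpha(\gamma)=\kappa\lim_{M\to\infty}\Lambda_M .
\]
This number is determined by $\gamma$ through ordinary differential equations alone.

\begin{prop}\label{prop:alpha}
For every $\gamma>1$,
\[
\max\Big\{\frac{\gamma+7}8,\ \frac{\gamma+1}2-\frac{(\gamma-1)^2}{16}\Big\}\le\alpha(\gamma)<\frac{\gamma+1}2 .
\]
\end{prop}
\begin{proof}
Let $f_j>0$ have logarithmic derivative $\psi=B/\kappa+jG$. By \eqref{eq:ode},
\begin{equation}\label{eq:test}
-\frac{\kappa\,\cA f_j}{f_j}=\psi-\frac\kappa B(\psi'+\psi^2-\psi)=1+j\kappa+(1-2j)G-\kappa j^2\frac{G^2}{B}.
\end{equation}
If a positive function satisfies $-\cA f\ge cf$, then $\Lambda_M\ge c$ (Barta's inequality). Taking $j=1/4$ and $j=1/2$ and using the bounds on $G^2/B$ gives the two lower bounds.

For the upper bound, write $\cA f=(B\omega)^{-1}(\omega f')'$ with $\omega=\exp(-\int_0^\zeta(1+B/\kappa))$. Then $\alpha(\gamma)/\kappa$ is the infimum of $\int\omega f'^2/\int B\omega f^2$ over compactly supported $f$. The function $\omega f_{1/2}^2$ has logarithmic derivative $B/\kappa+G-1$. It decays exponentially at $+\infty$, where $B$ and $\psi$ are bounded. It decays doubly exponentially at $-\infty$, where $B$ and $\psi$ grow exponentially. So we may use cutoffs of $f_{1/2}$ in the quotient and integrate by parts. This bounds $\alpha(\gamma)$ by a weighted average of \eqref{eq:test} with $j=1/2$, which is strictly less than $1+\kappa/2$.
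\end{proof}

For instance, $1.4375\le\alpha(2)<1.5$ and $1.75\le\alpha(3)<2$.

\subsection{The tail of terminal wealth}

\begin{thm}\label{thm:terminal}
For every $m>0$, the optimal terminal wealth $X_T$ has tail index $\alpha(\gamma)$. In particular, its variance is infinite if $1<\gamma\le3$.
\end{thm}

The tail index thus falls to $1$ as $t\uparrow T$ and then jumps up. To see what the jump means, let $\QQ$ be the risk-neutral measure for \eqref{eq:X}. Its density is the stochastic exponential of $-\int(\beta-r)V^{-1/2}dW$, and the integrand is bounded by $\rho$.

\begin{cor}\label{cor:budget}
The discounted optimal wealth is a strict local martingale under $\QQ$, and
\[
\E^{\QQ}[e^{-rT}X_T]<x_0 .
\]
\end{cor}
\begin{proof}
The process $e^{-rt}X_t$ is a positive $\QQ$-local martingale. The density of $\QQ$ and its inverse have moments of all orders. By H\"older's inequality, the critical order of moments of a random variable is the same under $\PP$ and $\QQ$. Choose $q$ and $t<T$ with $T/t<q<\alpha(\gamma)$. Then $\E^\QQ[X_T^q]<\infty$ and $\E^\QQ[X_t^q]=\infty$. By Jensen's inequality, this is impossible for a martingale. A positive local martingale that is not a martingale has terminal mean below its initial value.
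\end{proof}

The optimal wealth is therefore a bubble in the sense of \cite{CH}. The budget constraint, which binds in the classical Merton problem, is slack for every $m>0$.

\section{Conclusion}\label{se:concl}

We have found the exact tail index of optimal wealth in the exploratory EU problem. For bounded-above utilities with relative risk aversion in $[1,\Gamma]$ and unbounded polyhedral constraints, it equals $T/t$ before maturity. At maturity it equals $\alpha(\gamma)$ when risk aversion tends to $\gamma>1$. A smaller exploration weight leaves these indices unchanged, whereas a bounded constraint makes all moments finite. Two questions remain open: whether the same indices appear in markets with random coefficients, and what the factors $x^{o(1)}$ are.

\appendix

\section{Technical proofs of Sections \ref{se:form} and \ref{se:policy}}

\subsection{Proof of Lemma \ref{lm:gibbs}}
Under $\lambda_{p,a}$, the vector $y=\sigma^\top\pi$ has density proportional to $e^{-\Phi}$ on $K=\sigma^\top\cC$, where
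\[
\Phi(y)=\frac a{2m}\Big|y-\frac pa\sigma^{-1}b\Big|^2 .
\]
The minimizer $y_0$ of $\Phi$ on $K$ stays bounded, since $p/a\le1$. By convexity of $K$,
\[
\int_Ke^{-\Phi(y-\eps(y-y_0))}dy\le(1-\eps)^{-d}\int_Ke^{-\Phi(y)}dy,\qquad0\le\eps<1 .
\]
Differentiating at $\eps=0$ gives $\E[\nabla\Phi(y)\cdot(y-y_0)]\le d$. On $K$ we have $\nabla\Phi(y)\cdot(y-y_0)\ge(a/m)|y-y_0|^2$. Hence $V=\E|y|^2\le2|y_0|^2+2dm/a$, which is the first claim.

Now put $\delta=\sqrt{a/m}$. The vector $\eta=\delta y$ has density proportional to
\[
\exp\{\delta(p/a)\sigma^{-1}b\cdot\eta-|\eta|^2/2\}\qquad\text{on }\delta K,
\]
and the linear term is at most $\delta\rho|\eta|$ in absolute value. By Assumption \ref{asp:C}, $\delta^{k-d}\,\mathrm{Leb}\{\eta\in\delta K:|\eta|\le s\}$ tends to $cs^k$ as $\delta\to0$, and is bounded by $C(1+s^k)$. Dominated convergence gives
\[
\frac{aV}m=\E|\eta|^2\to\frac{\int_0^\infty s^{k+1}e^{-s^2/2}ds}{\int_0^\infty s^{k-1}e^{-s^2/2}ds}=k .
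\]
It also shows that the integral defining $H$ is asymptotic to a positive constant times $\delta^{-k}$. \qed

\subsection{A compactness lemma}

\begin{lm}\label{lm:compact}
Let $Q=(s_0,s_1]\times I$, with $I$ a bounded open interval. Let $p^n\in C(\overline Q)\cap C^\infty(Q)$ solve $p^n_\tau=c_2^np^n_{zz}+c_1^np^n_z$. Suppose that $c_2^n>0$ and that $p^n$, $p^n_z$, $c_1^n$, $c_2^n$, $1/c_2^n$ are uniformly bounded.
\begin{enumerate}
\item[(a)] The functions $p^n_z$ are uniformly H\"older continuous on compact subsets of $Q$.
\item[(b)] Put $a^n=p^n-p^n_z$. Suppose also that $(p^n,a^n)$ stays in a fixed compact subset of $\cD$ and that $p^n_\tau=\partial_zH^n(p^n,a^n)$. Assume $H^n\to H^\infty$ locally uniformly on $\cD$, where $H^\infty$ is smooth on $\{a>0\}$ and $H^\infty_a<0$. Then a subsequence converges uniformly on $\overline Q$ to a function $p\in C^\infty(Q)$ solving $p_\tau=\partial_zH^\infty(p,p-p_z)$. The $z$-derivatives converge locally uniformly in $Q$.
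\end{enumerate}
\end{lm}
\begin{proof}
The bounded function $y=p^n_z$ solves $y_\tau=(c_2^ny_z+c_1^ny)_z$. So (a) is the De Giorgi--Nash interior estimate for uniformly parabolic equations in divergence form \citep[Chapter III, Theorem 10.1]{LSU}.

For (b), integrate the equation over a $z$-interval of length $\delta$ and use the bound on $p^n_z$. This gives
\[
|p^n(\tau,z)-p^n(\tau',z)|\le C(\delta+|\tau-\tau'|/\delta).
\]
By the Arzel\`a--Ascoli theorem and (a), a subsequence converges as stated to a weak solution with H\"older continuous $p_z$. Its difference quotients in $z$ solve linear equations in divergence form with uniformly H\"older coefficients. Interior Schauder estimates \citep[Chapter IV]{Lie} show that $p_{zz}$ is H\"older continuous, and repeated differentiation gives smoothness.
\end{proof}

\subsection{Proof of Theorem \ref{thm:solve}}
In Steps 1--3, $p$ is any regular solution.

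\emph{Step 1: $\lambda^*$ is admissible.} The coefficients of $\cL$ are smooth for $t<T$ and $V>0$. So the equation for $Z$ has a unique strong solution up to a lifetime, which is at most $T$. By Lemma \ref{lm:gibbs} and the monotonicity of $p$, the function $V$ is bounded on every set $\{z\le N\}$. For $g(z)=\ln(1+e^z)$,
\[
\cL g=\beta g'-\tfrac12Vg'^2\le|r|+\rho^2-\tfrac14Vg'^2 .
\]
Since $g\ge0$, and $g'\ge1/2$ for $z\ge0$, It\^o's formula shows that $\int V\,dt$ up to the lifetime has finite expectation. Hence $Z$ has a finite limit at its lifetime. It follows that $Z$ does not explode, that it extends continuously to $T$, and that $\lambda^*$ is admissible.

\emph{Step 2: verification.} Set $w(\tau,z)=u(z)+\int_0^\tau H(p,a)(s,z)\,ds$. This function is continuous and is smooth for $\tau>0$, with $w_z=p$ and $w_\tau=H(p,a)$. It is increasing and concave in $z$, so $w\le C(1+z^+)$. Applying \eqref{eq:gibbs} to one fixed density gives $H\ge-C(1+p)$ on $\cD$. Integrating along the lines $\tau\mapsto z+C\tau$ yields $w(\tau,z)\ge u(z-CT)-CT$.

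Let $\lambda$ be admissible, with log-wealth $Z$, and let $\nu_n=(T-1/n)\wedge\inf\{t:|Z_t|\ge n\}$. By It\^o's formula and \eqref{eq:gibbs},
\begin{equation}\label{eq:ver}
w(T,Z_0)=\E\Big[w(T-\nu_n,Z_{\nu_n})+m\int_0^{\nu_n}\big(\cK(\lambda_t)+\mathrm{KL}(\lambda_t\,|\,\lambda^*(\cdot|t,X_t))\big)dt\Big].
\end{equation}
For $\lambda^*$ the last term vanishes, and the rest is bounded above by the integrable variable $C(1+\sup|Z|+\int V dt)$. Fatou's lemma gives $J(\lambda^*)\ge w(T,Z_0)$.

Now suppose $J(\lambda)>-\infty$. The drift of $Z$ is at most $|r|+\rho^2/2$, so Jensen's inequality gives $u(Z_{\nu_n}+CT)\ge\E[u(Z_T)|\mathcal F_{\nu_n}]$. A bounded shift changes $u'$ by a bounded factor, so $u(z-CT)^-\le C'(1+u(z+CT)^-)$. Together with the two bounds on $w$, this shows that $w(T-\nu_n,Z_{\nu_n})$ is uniformly integrable. Passing to the limit in \eqref{eq:ver},
\[
w(T,Z_0)=J(\lambda)+m\,\E\int_0^T\mathrm{KL}(\lambda_t\,|\,\lambda^*(\cdot|t,X_t))\,dt .
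\]
Thus $\lambda^*$ is the unique optimal policy. The argument applies to every starting point, so $w(\tau,z)=v(T-\tau,e^z)$. In particular, there is at most one regular solution.

\emph{Step 3: proof of \eqref{eq:two}.} Start $Z$ from $z$ at time $T-\tau$. By \eqref{eq:p}, $p(T-t,Z_t)$ is a positive local martingale. By \eqref{eq:basic}, for a large constant $N$,
\[
p(\tau,z)\ge\E[u'(Z_T)]\ge\tfrac12u'(z+N)\ge c\,u'(z).
\]
Next let $I(\tau)=\int_z^{z+1}p(\tau,y)\,dy$. Then $I'$ is the difference of the values of $H$ at two points of the convex set $\cD\cap\{e^{-\Gamma}I\le p\le e^\Gamma I\}$. This set has diameter at most $CI$, and $|\nabla H|\le C(1+1/I)$ on it by Lemma \ref{lm:gibbs}. Hence $I'\le C(1+I)$, and $I(\tau)\le C(I(0)+\tau)$. This gives the upper bound.

\emph{Step 4: existence.} Suppose first that $u'$ is smooth and is constant near $-\infty$ and near $+\infty$. Let $\cD_0=\cD\cap\{\inf u'\le p\le\sup u'\}$, a compact set. Modify $V$ and $\beta$ outside a neighbourhood $O$ of $\cD_0$ so that they are smooth on $\R^2$ and constant outside a compact set, with $V>0$. The modified equation $p_\tau=\cL p$ is uniformly parabolic. In one space dimension it can be put in divergence form, with a lower-order term of linear growth in $p_z$. Its Cauchy problem therefore has a classical solution \citep[Chapter V, Theorem 8.1]{LSU}, whose derivatives of all orders are bounded by Schauder estimates.

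The maximum principle, applied to $p$ and to $p_z$, gives $\inf u'\le p\le\sup u'$ and $p_z\le0$. Put $y=p_z+(\Gamma-1)p$. As long as $(p,a)\in O$ for all $z$, convexity of $H$ gives
\[
y_\tau=(\partial_{zz}+(\Gamma-1)\partial_z)H(p,a)=\cL y+(p_z,a_z)\,\nabla^2H\,(p_z,a_z)^\top\ge\cL y .
\]
Hence $y\ge0$, that is, $(p,a)\in\cD_0$. Since $(p,a)$ is uniformly continuous, it never leaves $O$. Thus $p$ is a regular solution.

For general $u$, let $\ln u_n'$ be a mollification at scale $1/n$ of $z\mapsto\ln u'((-n)\vee z\wedge n)$. Then $u_n$ is of the type just treated, with the same $\Gamma$, and $u_n'\to u'$ locally uniformly. By \eqref{eq:two}, the corresponding solutions are locally bounded above and away from zero, uniformly in $n$. Lemma \ref{lm:compact}(b) and a diagonal argument give a regular solution. \qed

\section{Technical proofs of Section \ref{se:before}}

Dividing $U$ and $m$ by the same constant changes neither the optimal policy nor $\theta$. In the remaining proofs we therefore take $km=2$. Then $\theta=\lim zu'(z)$, and Lemma \ref{lm:gibbs} gives
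\begin{equation}\label{eq:small}
\tfrac12V=\frac{1+o(1)}a,\qquad\beta=O(\sqrt V)=o(V)\qquad\text{as }p\to0\text{ in }\cD .
\end{equation}
Since $V>0$ and the coefficients are smooth, $Z_t$ charges every open interval for $0<t<T$.

\subsection{Proof of Proposition \ref{prop:large}}

\emph{Step 1: lower barrier.} Fix $\eps\in(0,1)$. Let $\theta'=0$ if $\theta=0$, and take any $\theta'\in(0,\theta)$ otherwise. On $z\ge z_1>0$, consider
\[
\varphi=\frac{D(\tau)}{f}-\delta,\qquad D(\tau)=(1-\eps)\tau+\theta',\qquad f=z+M,\qquad\delta>0 .
\]
For large $z_1$ and all $M\ge0$ we have $\varphi<p$ at $\tau=0$. Given $z_1$, choose $M$ independently of $\delta$ so that $\varphi<p$ on $z=z_1$. Also $\varphi<0<p$ for large $z$.

If $\varphi<p$ fails somewhere, there is a first contact point, with $\tau>0$ and $z>z_1$. At this point
\[
p\le D/f,\qquad p_z=-D/f^2,\qquad p_{zz}\ge0,\qquad p_\tau\le(1-\eps)/f .
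\]
In particular $a\le(1+1/f)D/f$. By \eqref{eq:small},
\[
p_\tau\ge\big(\tfrac12V-\beta\big)\frac D{f^2}\ge\frac{1-o(1)}f,
\]
where $o(1)\to0$ as $z_1\to\infty$, uniformly in $M$ and $\delta$. This is a contradiction for large $z_1$. Letting $\delta\to0$, we obtain $p\ge D(\tau)/(z+M)$ for $z\ge z_1$.

If $\theta=\infty$, then $zp\to\infty$ uniformly, and $V=o(z)$ by Lemma \ref{lm:gibbs}. So assume from now on that $\theta<\infty$.

\emph{Step 2: upper barrier.} Let $D(\tau)=(1+\eps)\tau+\theta+\eps$ and $\varphi=D/f(z)$, where $f>0$ is smooth and $0\le f'\le1$. Let $C_0$ be the maximum of $p$ on $\{z\ge0\}$. Suppose that $p$ first touches $\varphi$ from below at an interior point with $z>0$ and $\tau>0$. There $f'/f=-p_z/p\le\Gamma$, and
\begin{equation}\label{eq:touch}
1+\eps\le fp_\tau\le\tfrac12pV\Big(f'+\frac{2f'^2}f+|f''|\Big)+p|\beta|f' .
\end{equation}
Since $p=D/f$ and $p\le a$, \eqref{eq:small} gives an $M$ such that \eqref{eq:touch} is impossible if $f\ge M$ and $|f''|\le\eps/2$. In all cases $pV$ and $p|\beta|$ are bounded, because $p\le C_0$. So there is $\delta\in(0,\eps/2)$ such that \eqref{eq:touch} is also impossible if $f'\le\delta$ and $|f''|\le\delta$.

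Choose a smooth $f_0$ on $[0,\infty)$ such that
\[
f_0(0)=\frac{\eps}{2C_0},\qquad0\le f_0'\le1,\qquad|f_0''|\le\delta,\qquad f_0'\le\delta\ \text{ where }f_0\le M,
\]
and $f_0'=1$ eventually. Let $f_N$ agree with $f_0$ on $[0,N]$, satisfy the displayed conditions, and be eventually constant. Choose $z_1\ge f_0(0)$ so that $zu'(z)<\theta+\eps$ for $z\ge z_1$, and put $f(z)=f_N(z-z_1)$.

Then $f(z)\le z$, so $p<\varphi$ at $\tau=0$. Also $\varphi\ge2C_0>p$ on $z=z_1$. Since $p$ is nonincreasing in $z$ and $\varphi$ is eventually constant in $z$, a failure of $p<\varphi$ would produce a first contact point. We have excluded this. Letting $N\to\infty$ gives $p\le D(\tau)/f_0(z-z_1)$. Together with Step 1, this proves that $zp\to\tau+\theta$ uniformly.

\emph{Step 3: the gradient.} Let $\tau_n\in[\tau_0,T]$ and $z_n\to\infty$. On $[-1,0]\times[-1,1]$, the functions
\[
p^n(s,y)=\frac{p(\tau_n+s/z_n,\,z_n+y)}{p(\tau_n,z_n)}
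\]
converge uniformly to $1$. They solve equations with coefficients $V/(2z_n)$ and $(\beta-V/2)/z_n$. By \eqref{eq:small} and $p\le a\le\Gamma p$, Lemma \ref{lm:compact}(a) applies. Hence $p^n_y(0,0)\to0$, which means that $a/p\to1$ at $(\tau_n,z_n)$. The limit of $V/z$ now follows from \eqref{eq:small}. \qed

\subsection{Proof of Theorem \ref{thm:pareto}}
Fix $t\in(0,T)$, and let $s\in[0,t]$ denote calendar time.

\emph{Upper bound.} Let $L=T+\theta$ if $\theta<\infty$, and let $L>T$ be arbitrary otherwise. For $0<\delta<T-t$, put $q(s)=L/(s+\delta)>1$ and $F(s,z)=e^{q(s)z}$. Then
\[
q'+\frac{q(q-1)}{L-s}=-\frac{\delta L}{(s+\delta)^2(L-s)}<0 .
\]
By Proposition \ref{prop:large},
\[
(\partial_s+\cL)F=\big(q'z+\tfrac12q(q-1)V+q\beta\big)F
\]
is negative for large $z$, uniformly in $s\le t$. It is bounded on every set $\{z\le N\}$, because $V$ is. Thus $(\partial_s+\cL)F\le C$, and It\^o's formula with Fatou's lemma gives $\E[X_t^{L/(t+\delta)}]<\infty$. By Markov's inequality and $\delta\to0$,
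\[
\liminf_{y\to\infty}\frac{-\ln\PP(Z_t>y)}y\ge\frac{T+\theta}t .
\]

\emph{Lower bound.} We may assume $\theta<\infty$. Fix $\delta\in(0,t)$ and a small $\eps>0$, and put $D(s)=T+\theta-s$. Below, $z_0$ is a large number depending on $\eps$ and $\delta$. The constants do not depend on $\eps$, $z_0$ or $y$. The event $\{z_0<Z_\delta<z_0+1\}$ has positive probability, and we condition on $Z_\delta=z$ in this interval.

For $y>z_0+1$, define a target path $\phi$ on $[\delta,t]$ by
\[
\phi=D\chi^2,\qquad\chi(s)=\sqrt{\frac z{D(\delta)}}+h\Big(\frac1{D(s)}-\frac1{D(\delta)}\Big),
\]
where $h>0$ is chosen so that $\phi(t)=y$. Then $\phi(\delta)=z$ and $cz_0\le\chi^2\le Cy$. Moreover,
\begin{equation}\label{eq:action}
\int_\delta^tD^2\chi'^2ds=\frac{(\chi(t)-\chi(\delta))^2}{1/D(t)-1/D(\delta)}\le\frac{D(\delta)}{t-\delta}\,y .
\end{equation}
Let $\nu=t\wedge\inf\{s\ge\delta:|Z_s/\phi(s)-1|\ge\eps\}$. Define $\widetilde\PP$ by the Girsanov transformation that gives $W$ the bounded drift
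\[
\eta_s=\mathbf 1_{\{\delta\le s\le\nu\}}\,\frac{Z_s\phi'/\phi+V/2-\beta}{\sqrt V}.
\]
For large $z_0$, Proposition \ref{prop:large} gives $V/2=(1+O(\eps))\chi^2$ and $\beta=O(\eps\chi^2)$ up to time $\nu$. Since $\phi'=2D\chi\chi'-\chi^2$, on $[\delta,\nu]$ we have
\[
\eta=\sqrt2\,D\chi'(1+O(\eps))+O(\eps\chi).
\]
By \eqref{eq:action},
\[
\mathrm{KL}(\widetilde\PP\,|\,\PP)=\tfrac12\widetilde\E\int_\delta^t\eta^2ds\le\Big(\frac{D(\delta)}{t-\delta}+C\eps\Big)y .
\]
Under $\widetilde\PP$, the process $Z/\phi$ stopped at $\nu$ is a martingale starting from $1$. Its quadratic variation is $\int V\phi^{-2}ds\le C/z_0$. By Doob's inequality, the event $E=\{Z_t>(1-\eps)y\}$ has $\widetilde\PP(E)\ge1-\eps$ for large $z_0$.

Finally we use the entropy inequality
\[
-\widetilde\PP(E)\ln\PP(E)\le\mathrm{KL}(\widetilde\PP\,|\,\PP)+\ln2 .
\]
The resulting bound is uniform in $z\in(z_0,z_0+1)$. Removing the conditioning gives
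\[
\limsup_{y\to\infty}\frac{-\ln\PP(Z_t>y)}y\le\frac1{(1-\eps)^2}\Big(\frac{T+\theta-\delta}{t-\delta}+C\eps\Big).
\]
Let $\eps\to0$ and then $\delta\to0$. \qed

\section{Technical proofs of Section \ref{se:at}}

\subsection{Proof of Lemma \ref{lm:profile}}
By Theorem \ref{thm:solve} with $\Gamma=\gamma$, the reference problem has a regular solution $p^\circ$ for all $\tau\ge0$. It is also the only regular solution for any larger $\Gamma$. For $\eps>0$, the function $\eps^{-1}p^\circ(\eps\tau,z-\kappa^{-1}\ln\eps)$ is another regular solution, so it equals $p^\circ$. Taking $\eps=1/\tau$ gives the self-similar form, with $\Pi=p^\circ(1,\cdot)$. The behaviour of $\Pi$ at $-\infty$ follows from $p^\circ(0+,0)=1$, and its behaviour at $+\infty$ from Proposition \ref{prop:large}.

The equation for $p^\circ$ reads $\Pi+\Pi'/\kappa=G$. Since $0\le-\Pi'\le\kappa\Pi$, we get $0\le G\le\Pi\le B\le\gamma\Pi$. Also $G-G'=B+B'/\kappa$, which proves \eqref{eq:ode}. At a zero of $G$ we would have $G'=-B<0$, so $G>0$.

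For any positive solution of \eqref{eq:ode}, $G$ is a function of $B$ with $dG/dB=1/G-1/B-1/\kappa$. The distance between two such functions is nonincreasing in $B$ and vanishes at $B=0+$. This proves uniqueness up to translation.

Next, $(G^2-2B)'=2G^2(1+B/\kappa)>0$ and $G^2-2B$ vanishes at $+\infty$. Hence $G^2<2B$. If $G\ge\kappa$ at some point, then $G$ increases from there on, which is impossible. So $G<\kappa$, and
\[
G''=G'(1+B/\kappa)+GB(1-G/\kappa)
\]
is positive wherever $G'\ge0$. Since $G>0$ tends to $0$, it follows that $G'<0$ everywhere. This means $G<\kappa B/(\kappa+B)$, and therefore $G^2/B<\kappa/4$. \qed

\subsection{The layer near maturity}
We return to the original problem, with $km=2$. For small $\tau$, define $\xi(\tau)$ by $u'(\xi(\tau))=\tau$. As $\tau\to0$,
\[
\dot\xi(\tau):=-\tau\xi'(\tau)=\frac1{R_U(e^{\xi(\tau)})-1}\to\frac1\kappa,\qquad\xi(\tau)\sim\frac1\kappa\ln\frac1\tau .
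\]
Put $\zeta=z-\xi(\tau)$ and $A(\tau,\zeta)=\frac12\tau V(\tau,\xi(\tau)+\zeta)$. For a function $f$ of $\zeta$,
\begin{equation}\label{eq:frame}
\tau(\partial_t+\cL)\big[f(z-\xi(\tau))\big]=A(f''-f')-\dot\xi f'+\tau\beta f',\qquad\tau|\beta|\le C\sqrt\tau\,(1+A).
\end{equation}

\begin{lm}\label{lm:layer}
The following statements hold.
\begin{enumerate}
\item[(i)] $A(\tau,\cdot)\to1/B$ locally uniformly as $\tau\to0$.
\item[(ii)] $A(\tau,\zeta)\le C(\tau+e^{\kappa\zeta/2})$ for $\zeta\le0$ and small $\tau$.
\item[(iii)] $\liminf_{\tau\to0}\inf_{\zeta\ge M}A(\tau,\zeta)$ tends to infinity with $M$.
\end{enumerate}
\end{lm}
\begin{proof}
For $0\le s\le1$, let $p^\eps(s,y)=\eps^{-1}p(\eps s,\xi(\eps)+y)$ and $a^\eps=p^\eps-p^\eps_y$. Then $p^\eps(0,y)\to e^{-\kappa y}$ locally uniformly. By \eqref{eq:two},
\[
c\,p^\eps(0,y)\le p^\eps(s,y)\le C(p^\eps(0,y)+s).
\]
The function $p^\eps$ solves \eqref{eq:p} with $H$ replaced by $H(\eps p,\eps a)-H(\eps,\eps)$, which tends to $-\ln a$ by Lemma \ref{lm:gibbs}. The corresponding coefficients are $\eps V/2=(1+o(1))/a^\eps$ and $\eps\beta=o(1)$. So Lemma \ref{lm:compact}(b) applies, and every limit point is a regular solution of the reference problem. By uniqueness, $p^\eps(1,\cdot)\to\Pi$ and $a^\eps(1,\cdot)\to B$ locally uniformly. This proves (i).

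Choose $z_1$ so that $-u''\ge\kappa u'/2$ on $[z_1,\infty)$. For $\zeta\le0$ we then have $\tau/u'(\xi(\tau)+\zeta)\le e^{\kappa\zeta/2}+\tau/u'(z_1)$. Lemma \ref{lm:gibbs} and \eqref{eq:two} give
\begin{equation}\label{eq:Vu}
V(\tau,z)\le C(1+1/u'(z)),\qquad0<\tau\le T,
\end{equation}
and (ii) follows.

For $\zeta\ge M$ we have $a\le\Gamma p(\tau,\xi(\tau)+M)=\Gamma\tau(\Pi(M)+o(1))$. By \eqref{eq:small}, the lower limit in (iii) is at least $1/(\Gamma\Pi(M))$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:terminal}}
Write $\alpha=\alpha(\gamma)$, which exceeds $1$ by Proposition \ref{prop:alpha}. Steps 1--3 show that $\E[X_T^q]<\infty$ for every $q\in(1,\alpha)$. By Markov's inequality, this is the required upper bound on the tail. Step 4 proves the matching lower bound.

\emph{Step 1: a supersolution for $\cA$.} Fix $q\in(1,\alpha)$. For $f>0$ with $\psi=f'/f$, put
\[
\mathcal R(\psi)=\frac{\cA f}f+\frac q\kappa=\frac{q-\psi}\kappa+\frac{\psi'+\psi^2-\psi}B .
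\]
Normalize the principal eigenfunctions on $(-M,M)$ to equal $1$ at $0$. Their slopes at $0$ stay bounded as $M\to\infty$, since otherwise they would vanish in $[-1,1]$. So a subsequence converges to a positive solution $f_1$ of $\cA f_1=-(\alpha/\kappa)f_1$ on $\R$.

Let $f_0>0$ be smooth, equal to $e^{(q+1/2)\zeta}$ near $-\infty$ and to $e^{\zeta/2}$ near $+\infty$. Since $B(-\infty)=\infty$ and $B(+\infty)=0$, we have $(\cA+q/\kappa)f_0<0$ outside a compact set. Since $q<\alpha$, for small $\eps>0$ the logarithmic derivative $\psi_0$ of $f_1+\eps f_0$ satisfies $\mathcal R(\psi_0)<0$ on $\R$. Because $f_1+\eps f_0\ge\eps f_0$, there are arbitrarily negative $\zeta_1$ with $\psi_0(\zeta_1)<q+1$, and arbitrarily large $\zeta_2$ with $\psi_0(\zeta_2)>1/4$.

\emph{Step 2: adjusting the two ends.} Put
\[
\mathcal R_\tau(\psi)=\dot\xi\,(q-\psi)+A(\psi'+\psi^2-\psi),\qquad\psi_-=q+e^{\kappa(\zeta-\zeta_1)/2},\qquad\psi_+=\tfrac14 .
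\]
By Lemma \ref{lm:layer}(ii), for $\zeta\le\zeta_1+1\le0$ and small $\tau$,
\[
\mathcal R_\tau(\psi_-)\le-\frac1{2\kappa}e^{\kappa(\zeta-\zeta_1)/2}+C(\tau+e^{\kappa\zeta/2}),
\]
with $C$ independent of $\zeta_1$. Choose $\zeta_1$ as in Step 1 and sufficiently negative. Then on this half-line $\mathcal R_\tau(\psi_-)\le C\tau$, and letting $\tau\to0$ in the display gives $\mathcal R(\psi_-)<0$.

By Lemma \ref{lm:layer}(iii), we can choose $\zeta_2>0$ as in Step 1 so that $\mathcal R_\tau(\psi_+)\le-A/8$ for $\zeta\ge\zeta_2$ and small $\tau$. Then also $\mathcal R(\psi_+)<0$ there.

Take $\delta\in(0,1)$ so that $\psi_0<\psi_-$ on $[\zeta_1,\zeta_1+\delta]$ and $\psi_+<\psi_0$ on $[\zeta_2,\zeta_2+\delta]$. Let $\psi$ equal $\psi_-$, $\psi_0$ and $\psi_+$ from left to right. On the two short intervals, pass from one to the next by a convex combination with a smooth monotone weight. Each transition is towards the smaller function, so the derivative of the weight contributes a nonpositive term to $\psi'$. Since $\psi\mapsto\psi^2$ is convex, $\mathcal R(\psi)<0$ everywhere. By Lemma \ref{lm:layer}(i), $\mathcal R_\tau(\psi)<0$ on $[\zeta_1,\zeta_2+\delta]$ for small $\tau$.

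\emph{Step 3: finite moments.} Let $f=\exp\int_0^\zeta\psi$ and $F(t,z)=e^{q\xi(\tau)}f(z-\xi(\tau))$. The function $A$ is bounded for $\zeta\le\zeta_2+\delta$, and $\mathcal R_\tau(\psi)\le-A/8$ beyond that point. So \eqref{eq:frame} and Step 2 give a $\tau_1>0$ such that
\[
\frac{\tau(\partial_t+\cL)F}F=\mathcal R_\tau(\psi)+\tau\beta\psi\le C\sqrt\tau,\qquad0<\tau\le\tau_1,\ z\in\R .
\]
Thus $e^{2C\sqrt{T-t}}F(t,Z_t)$ is a positive local supermartingale on $[T-\tau_1,T)$. Its initial value is at most $C(1+X_{T-\tau_1}^{1/4})$, which is integrable by \eqref{eq:basic}. As $\zeta\to-\infty$, $e^{-q\zeta}f(\zeta)$ has a positive limit. Therefore $F(t,Z_t)\to cX_T^q$ as $t\uparrow T$, and Fatou's lemma gives $\E[X_T^q]<\infty$.

\emph{Step 4: the lower bound.} Now let $q>\alpha$. Choose $M$ and $j>1$ with $j\kappa\Lambda_M<q$. Let $\varphi>0$ be the principal eigenfunction on $(-M,M)$. Put $\psi=\varphi'/\varphi$ and $f=\varphi^j$, and extend $f$ by zero. On $(-M,M)$,
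\[
\frac{\cA f}f=-j\Lambda_M+j(j-1)\frac{\psi^2}B,\qquad|f'|+|f''|\le C(1+\psi^2)f .
\]
By \eqref{eq:frame} and Lemma \ref{lm:layer}(i), there is $\tau_1>0$ such that
\[
\tau(\partial_t+\cL)\big[f(z-\xi(\tau))\big]=\cA f+o(1)(1+\psi^2)f\ge-\frac q\kappa f,\qquad\tau\le\tau_1,\ |\zeta|<M .
\]
Consider $(T-t)^{-q/\kappa}f(Z_t-\xi(T-t))$, started at $T-\tau_1$ and stopped when $|Z_t-\xi(T-t)|\ge M$. It is a bounded submartingale on every compact subinterval of $[T-\tau_1,T)$, and its initial mean is positive. Hence
\begin{equation}\label{eq:survive}
\PP\big(|Z_{T-\tau}-\xi(\tau)|<M\big)\ge c\,\tau^{q/\kappa},\qquad0<\tau\le\tau_1 .
\end{equation}

Start $Z$ at time $T-\tau$ from a point $z$ with $|z-\xi(\tau)|<M$. By \eqref{eq:basic}, there is a constant $N$ such that $Z$ stays below $z+N$ with probability at least $3/4$. Below this level, \eqref{eq:Vu} gives $V\le C/\tau$ at all remaining times. So, until $Z$ reaches $z+N$, its total drift and quadratic variation are bounded independently of $\tau$. By Chebyshev's inequality, there is a constant $N'$ such that $Z_T>z-N'$ with probability at least $1/2$. Combining this with \eqref{eq:survive},
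\[
\PP\big(Z_T>\xi(\tau)-M-N'\big)\ge c\,\tau^{q/\kappa}.
\]
Since $\xi$ is continuous and $\xi(\tau)\sim\kappa^{-1}\ln(1/\tau)$, we conclude that
\[
\limsup_{y\to\infty}\frac{-\ln\PP(Z_T>y)}y\le q .
\]
Letting $q\downarrow\alpha$ shows that $X_T$ has tail index $\alpha$. If $\gamma\le3$, then $1<\alpha<2$ by Proposition \ref{prop:alpha}, so the variance of $X_T$ is infinite. \qed

\end{document}
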